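# Mixed Delay Constraints in General Interference Networks: Scheduling and Duality under One-Sided Conferencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-antenna Gaussian interference networks with constant real gains are considered when "slow" messages can profit from conferencing and "fast" messages cannot. Suppose that only the transmitters or only the receivers conference, and that every user has "slow" multiplexing gain at least $s$. Then, for arbitrary cross gains, the "fast" multiplexing gains lie in $1-s$ times their region without "slow" traffic. With unlimited conferencing, transmitter and receiver conferencing therefore have the same per-user multiplexing gain region in every nonsingular homogeneous network, and scheduling achieves it. The same holds for translation-invariant Wyner models in the limit of large size. Examples with rational gains show that the duality can fail for unequal "slow" multiplexing gains and for inhomogeneous networks. In a further example, the largest "fast" multiplexing gain reduces the sum multiplexing gain even when both sides conference.

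## I. Introduction

Cooperation between base stations raises data rates, but it takes time. Delay-tolerant ("slow") messages can use it, while delay-sensitive ("fast") messages cannot. The simplest way to carry both is *scheduling*, which gives each kind its own share of the time. This paper asks when joint coding can do better.

Nikbakht, Wigger and Shamai [1] answered this question for Wyner's soft-handoff network. They showed that transmitter conferencing and receiver conferencing have the same per-user multiplexing gain (MG) region, and that both obey $2\mathsf S^{(F)}+\mathsf S^{(S)}\le 1$. They proposed this duality, and conferencing on both sides, for further study. On Wyner's linear networks, two-sided conferencing was later shown to attain the largest "fast" MG and the largest sum MG together [2], [3]. Bounds for hexagonal networks and for random user activity appear in [3]–[5]. Related dualities are known for two users [6], for cognitive Wyner networks [7], and for linear codes [8]. Nonlinear network codes need not be reversible [9].

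The converse in [1] treats one interfering pair at a time. It meets scheduling only if "fast" messages alone attain per-user MG $\sigma=1/2$. Interference alignment gives this value for almost all gains [10], [11]. It is not attainable in Wyner's hexagonal model with a rational cross gain [12], where $\sigma$ is unknown in general. Nor is $\sigma$ known in general when "fast" messages are allowed some local cooperation.

We determine the tradeoff without determining $\sigma$, by converting any mixed-delay code into a code for "fast" messages only. In a nonsingular homogeneous network with unlimited one-sided conferencing, the region is the triangle $\mathsf S^{(F)}/\sigma+\mathsf S^{(S)}\le1$, whichever side conferences. Raising the "fast" MG by $\Delta$ thus costs exactly $\Delta/\sigma$ in "slow" MG. The converse also holds for any number of rounds and any conferencing prelog. Three further theorems, whose counterexamples use special gains, mark the limits of the duality and of two-sided conferencing.

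## II. Problem Setup

Consider $K$ single-antenna transmitter (Tx) and receiver (Rx) pairs with outputs
$$Y_k^n=\sum_{j=1}^K h_{kj}X_j^n+Z_k^n .$$
The real matrix $\mathsf H=(h_{kj})$ is fixed, is known to all terminals, and has a nonzero diagonal. The noises are i.i.d. standard Gaussian, and $\|X_j^n\|^2\le nP$. Logarithms are to base 2.

Messages are independent and uniform. Each message $m$ is known to a set $\mathcal T_m$ of Txs and is decoded from the outputs of a set $\mathcal R_m$ of Rxs. The "fast" messages $W_m$ form an arbitrary finite family of this kind. They are called *standard* if, as in [1], each user $k$ has one of them, with $\mathcal T=\mathcal R=\{k\}$. Larger sets model sectors, multi-antenna base stations, or a few conferencing rounds within the deadline.

Each user $k$ also has a "slow" message $M_k$. Unlimited conferencing means the following.

- *Tx-conferencing:* all Txs know $M_k$, and it is decoded from $Y_k^n$.
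- *Rx-conferencing:* only Tx $k$ knows $M_k$, and it is decoded from all outputs.
- *Two-sided conferencing:* all Txs know $M_k$, and it is decoded from all outputs.

Schemes with limited rounds and prelog are special cases, so all our converses apply to them. Our direct parts exchange only messages, or outputs quantized at noise level. On a connected conferencing graph they need finitely many rounds and a finite prelog.

**Definition 1.** An MG tuple is *achievable* if it is a limit of achievable rate tuples divided by $\frac12\log P$, along some sequence $P\to\infty$. Write $\mathbf F=(F_m)$ for the "fast" MGs and $\mathbf S=(S_k)$ for the "slow" MGs. The closures of the sets of achievable $(\mathbf F,\mathbf S)$ under Tx- and Rx-conferencing are $\mathcal D_{\rm Tx}$ and $\mathcal D_{\rm Rx}$. The region of $\mathbf F$ without "slow" messages is $\mathcal D_0$.

The per-user regions $\mathcal S_{\rm Tx}$ and $\mathcal S_{\rm Rx}$ consist of the pairs
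$$\mathsf S^{(F)}=\frac1K\sum_mF_m,\qquad \mathsf S^{(S)}=\frac1K\sum_kS_k .$$
The largest $\mathsf S^{(F)}$ on $\mathcal D_0$ is denoted $\sigma$.

**Definition 2.** A *symmetry* is a permutation $\pi$ of the users that preserves the family of "fast" messages, and for which $(h_{\pi(k)\pi(j)})$ and $(h_{kj})$ satisfy the same polynomial equations over $\mathbb Q$. A network is *homogeneous* if its symmetries act transitively on the users.

With standard "fast" messages, Wyner models on a circle or torus are homogeneous. So is a network on any vertex-transitive interference graph, for almost all choices of its individual link gains.

## III. Main Results

**Theorem 1 (Common "Slow" MG).** For any family of "fast" messages, let $(\mathbf F,\mathbf S)$ belong to $\mathcal D_{\rm Tx}$ or $\mathcal D_{\rm Rx}$, and let $s=\min_kS_k$. Then
$$\mathbf F\in(1-s)\,\mathcal D_0. \tag{1}$$
If $\mathsf H$ is nonsingular, then for all $s\in[0,1]$,
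$$(\mathbf F,s\mathbf 1)\in\mathcal D_{\rm Tx}\iff \mathbf F\in(1-s)\mathcal D_0\iff(\mathbf F,s\mathbf 1)\in\mathcal D_{\rm Rx}.$$

*Proof:* See Section V.

**Theorem 2 (Homogeneous Networks).**

(a) In a homogeneous network with nonsingular $\mathsf H$, both $\mathcal S_{\rm Tx}$ and $\mathcal S_{\rm Rx}$ equal the set of pairs satisfying
$$0\le\mathsf S^{(S)}\le1,\qquad 0\le\mathsf S^{(F)}\le\sigma\,(1-\mathsf S^{(S)}). \tag{2}$$

(b) Place users with standard "fast" messages on $\{1,\dots,L\}^\nu$. Let $h_{kj}=\alpha_{k-j}$, where the real filter $\alpha$ has finite support and $\alpha_0\ne0$. As $L\to\infty$, the value $\sigma$ converges, and both regions converge to (2) with this limit.

*Proof:* See Section VI.

*Remark 1.* In the large hexagonal model with common cross gain $\alpha\neq0$, one has $\sigma=1/2$ if $\alpha$ is irrational (Section VII-B). If $\alpha$ is rational, then $1/3\le\sigma<1/2$. The lower bound follows by three-colouring the cells. The upper bound follows by tiling with triangles, because a three-user channel with nonzero rational gains has sum MG below $3/2$ [12]. The factor 2 of [1] is then replaced by a strictly larger factor, the same for both kinds of conferencing.

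The next result shows that the duality in Theorem 1 needs equal "slow" MGs.

**Theorem 3 (Unequal "Slow" MGs).** Let $\mathsf A$ be the adjacency matrix of a finite graph without isolated vertices. Let $\mathsf H=\mathsf I+\alpha\mathsf A$ be nonsingular, with $0<|\alpha|<1$ and standard "fast" messages.

(a) If $\alpha$ is irrational, then $\mathcal D_{\rm Tx}=\mathcal D_{\rm Rx}$ is the set of nonnegative tuples with
$$F_j+F_k+S_k\le1\quad\text{for all adjacent } j,k. \tag{3}$$

(b) Suppose the graph contains a triangle $\{1,2,3\}$ in which each vertex $k$ has an outside neighbour $k'$ not adjacent to the other two. If $\alpha$ is rational, then $\mathcal D_{\rm Tx}\not\subseteq\mathcal D_{\rm Rx}$.

*Proof:* See Section VII.

A hexagonal network has this configuration once it includes a triangle of cells and all their neighbours. Under the hypotheses of Theorem 3, its two regions thus coincide exactly when $\alpha$ is irrational.

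For nonsingular $\mathsf H$, both per-user regions lie between the triangle (2) and the rectangle $[0,\sigma]\times[0,1]$. Without homogeneity they can be at opposite extremes.

**Theorem 4 (Inhomogeneous Networks).** For every $\epsilon>0$ there is a symmetric nonsingular integer matrix $\mathsf H$ such that, with standard "fast" messages,
$$\big((1-\epsilon)\sigma,\,1-\epsilon\big)\in\mathcal S_{\rm Tx},\qquad\text{while}\qquad \mathsf S^{(F)}/\sigma+\mathsf S^{(S)}\le1+\epsilon\ \text{ on }\mathcal S_{\rm Rx}.$$
Here $\sigma>0$ depends on $\epsilon$, and we take $\epsilon<1$.

*Proof:* See Section VIII.

Two-sided conferencing can beat scheduling [2], [3]. It does not always remove the cost of "fast" messages.

**Theorem 5 (Two-Sided Conferencing).** There is a nonsingular 15-user network with standard "fast" messages in which $\mathsf S^{(F)}=\sigma$ forces $\mathsf S^{(F)}+\mathsf S^{(S)}<1$, even with unlimited two-sided conferencing.

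*Proof:* See Section IX.

## IV. Noiseless Codes

We first express MGs through discrete entropies, in the spirit of [12]–[14]. The tools are the monomial sets of interference alignment [10], [11], a common linear compression as in [15], and Ruzsa's covering argument [16].

**Lemma 1.** Let $\mathcal E\subset\mathbb R$ be finite with $1\in\mathcal E$, and let $\epsilon>0$. There are finitely generated additive groups $\Gamma,\Gamma'\subset\mathbb R$, of ranks $1\le r\le r'\le(1+\epsilon)r$, such that $e\Gamma\subseteq\Gamma'$ for all $e\in\mathcal E$.

*Proof:* Let $\Gamma_i$ be generated by the products of $i$ elements of $\mathcal E$. Its rank grows at most polynomially in $i$. Hence some consecutive pair $\Gamma_i,\Gamma_{i+1}$ works. ∎

Fix bases of these groups. Let $\Gamma[N]$ denote the $(2N+1)^r$ elements whose coordinates lie in $[-N,N]$, and define $\Gamma'[N]$ likewise. Then $e\Gamma[N]\subseteq\Gamma'[CN]$ for a constant $C$ independent of $N$.

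In this section, $W_m$ denotes a message of either kind. A *noiseless code* consists of independent finite-valued variables $Q$ and $(W_m)$, together with inputs $\xi_j\in\mathbb R^\ell$. Each $\xi_j$ is a function of $Q$ and of the messages known to Tx $j$. The outputs are $\eta_k=\sum_jh_{kj}\xi_j$.

**Lemma 2.**

(a) If $c>0$ and $H(\eta_k|Q)\le c$ for all $k$, then the tuple $d_m=I(W_m;\eta_{\mathcal R_m}|Q)/c$ lies in the MG region.

(b) If $(d_m)$ lies in the MG region and $\epsilon>0$, there are $c>0$ and a noiseless code with constant $Q$ such that $H(\eta_k)\le c$ for all $k$, and
$$c(d_m-\epsilon)\le I(W_m;\eta_{\mathcal R_m})\le H(W_m)\le c(d_m+\epsilon)\quad\text{for all }m.$$

*Proof of (a):* Fix $\delta>0$ and take $t$ independent copies of the code. Draw $g$ uniformly from $[0,1]^{\ell t}$. In a single channel use, send
$$X_j=\gamma\langle g,\xi_j^t\rangle,\qquad\gamma=2^{t(c+2\delta)}.$$
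Then $Y_k=\gamma\langle g,\eta_k^t\rangle+Z_k$, and $\frac12\log P=t(c+2\delta)+O(\log t)$ suffices.

Given $Q^t$, the sequence $\eta_k^t$ lies in a list of size at most $2^{t(c+\delta)}$ with probability tending to 1. Distinct candidates differ in some coordinate by at least a constant $\kappa>0$. Their scaled projections are therefore within distance $t$ with probability at most $2t/(\kappa\gamma)$. By the union bound, some $g$ lets every Rx $k$ recover $\eta_k^t$ from $(Y_k,Q^t)$ with vanishing error probability. Fano's inequality gives
$$I(W_m^t;Y_{\mathcal R_m}|Q^t)\ge t\,I(W_m;\eta_{\mathcal R_m}|Q)-o(t).$$
Independent random codebooks achieve these rates, with time-sharing variable $Q^t$ and with other messages treated as noise. Let $t\to\infty$ and then $\delta\to0$.

*Proof of (b):* Put $\rho=\sqrt P$ and fix $\delta>0$. We first construct a quantizer of $[0,\rho]$ whose outputs have few linear combinations.

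Apply Lemma 1, with parameter $\delta$, to $1$ and the entries of $\mathsf H$. Let $\mathcal A=\Gamma[N]$ and $\mathcal A'=\Gamma'[C'N]$. Choose $C'$, independent of $N$, so that $\mathcal A'$ contains $\mathcal A-\mathcal A$ and every set $\sum_jh_{kj}(\mathcal A-\mathcal A)$. Then fix $N$ so large that $|\mathcal A'|\le|\mathcal A|^{1+2\delta}$.

Let $\kappa$ be the smallest modulus of a nonzero element of $\mathcal A'$. Let $t$ be maximal with $|\mathcal A'|^t<\kappa\rho/2$. For $e$ uniform on $[0,\rho]^t$ and nonzero $a\in(\mathcal A')^t$, we have $\Pr[|\langle a,e\rangle|<1]\le2/(\kappa\rho)$. So for some $e$, the set
$$\mathcal G=\{\langle a,e\rangle:a\in\mathcal A^t\}$$
consists of $|\mathcal A|^t=\Omega(\rho^{1-2\delta})$ points at mutual distance at least 1. They have modulus $O(\rho\log\rho)$.

Choose a maximal set $\mathcal U\subset[0,\rho]$ for which the sets $u+\mathcal G+[0,1)$, $u\in\mathcal U$, are disjoint. Comparing lengths gives $|\mathcal U|=O(\rho^{2\delta}\log\rho)$. By maximality, every point of $[0,\rho]$ is within distance 1 of $\Lambda=\mathcal U+\mathcal G-\mathcal G$. For large $P$,
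$$\Big|\sum_jh_{kj}\Lambda\Big|\le|\mathcal U|^K|\mathcal A'|^t\le\rho^{1+3K\delta}.$$

Now take a reliable code of power $P$ and blocklength $n$. Choose $\xi_j\in\rho\lfloor X_j^n/\rho\rfloor+\Lambda^n$ within distance 1 of $X_j^n$ in every coordinate. The power constraint gives $H(\lfloor X_j^n/\rho\rfloor)=O(n)$. Hence
$$H(\eta_k)\le c:=n(1+4K\delta)\log\rho$$
for large $P$. The difference $Y^n_{\mathcal R}-\eta_{\mathcal R}$ has bounded power, so
$$I(W_m;Y^n_{\mathcal R})\le I(W_m;\eta_{\mathcal R})+h(Y^n_{\mathcal R}-\eta_{\mathcal R})-h(Z^n_{\mathcal R})\le I(W_m;\eta_{\mathcal R})+O(n).$$
The implied constants do not depend on $P$ or $n$. Fano's inequality completes the proof, for small $\delta$ and large $P$. ∎

We record three consequences.

*Convexity.* Concatenating independent noiseless codes adds their entropies and mutual informations. All MG regions are thus convex.

*Invariance.* A symmetry $\pi$ defines an automorphism of the field $\mathbb Q(\mathsf H)$ that sends $h_{kj}$ to $h_{\pi(k)\pi(j)}$. Expand the finitely many values of the inputs in a basis of their span over this field, and apply the automorphism to their coordinates. This gives a code for the permuted matrix with the same joint entropies. All MG regions are thus invariant under symmetries.

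*Topping up.* Let $\mathsf H$ be nonsingular, and take a noiseless code for the "fast" messages with $H(\eta_k)\le c$. Under Tx-conferencing, append to the inputs one coordinate carrying $\mathsf H^{-1}(M_1,\dots,M_K)^{\mathsf T}$. Rx $k$ observes $M_k$ there. This adds the "slow" MGs
$$S_k=1-H(\eta_k)/c. \tag{4}$$

## V. Proof of Theorem 1

### A. Direct Part

If $\mathsf H$ is nonsingular, zero-forcing at either side achieves $(\mathbf 0,\mathbf 1)$. Use it for a fraction $s$ of the time, and send only "fast" messages during the rest.

For the converses, write $W$ for all "fast" messages and $M$ for all "slow" messages. Since $\mathcal D_0$ is compact, we may first decrease all positive MGs slightly. Then $s<1$, and Lemma 2(b) gives a code with $H(\eta_k)\le c$ in which each message has mutual information at least $c$ times its MG. If $s=0$, taking $Q=M$ proves (1). So let $s>0$.

### B. Converse for Transmitter Conferencing

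We have
$$cs\le I(M_k;\eta_k)\le I(M;\eta_k)\le c-H(\eta_k|M).$$
Take $Q=M$. Then $H(\eta_k|Q)\le c(1-s)$. By independence, $I(W_m;\eta_{\mathcal R_m}|Q)\ge cF_m$. Lemma 2(a) gives (1).

### C. Converse for Receiver Conferencing

Here fixing $M$ need not reduce the output entropies. Instead, each Tx will choose its "slow" message so that a common linear hash of its input is almost constant. The hash of every output is then almost constant too.

Let $W_{(j)}$ denote the "fast" messages known to Tx $j$. The input $\xi_j$ is a function of $(W_{(j)},M_j)$, and
$$cs\le I\big(M_j;\eta_1,\dots,\eta_K\,\big|\,W,(M_i)_{i\neq j}\big)\le H(\xi_j|W). \tag{5}$$

*Hashing.* Apply Lemma 1 to $1$ and all coordinates of all values of the inputs. Take $t$ independent copies of the code, and choose $N$ with $\log|\Gamma[N]|=tcs+O(1)$. Draw $a$ uniformly from $\Gamma[N]^{\ell t}$, and put $V_j=\langle a,\xi_j^t\rangle$. Since $V_j\in\Gamma'[C\ell tN]$,
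$$H(V_j|a)\le(1+\epsilon)tcs+o(t). \tag{6}$$
Two distinct inputs have equal hashes with probability at most $1/|\Gamma[N]|$. As in privacy amplification [17], Jensen's inequality gives
$$H(V_j|a,W^t)\ge-\mathbb E\log\Big(p(\xi_j^t|W^t)+\frac1{|\Gamma[N]|}\Big)\ge tcs-o(t). \tag{7}$$
The last step uses (5) and the law of large numbers. By (6) and (7),
$$I(V_j;W_{(j)}^t|a)\le\epsilon tcs+o(t).$$

*Regenerating the code.* We use the strong functional representation lemma [18]. For finite-valued $(X,Y)$, it provides a finite-valued $Q'$ independent of $X$ such that $Y$ can be represented as a function of $(X,Q')$, and
$$H(Y|Q')\le I(X;Y)+\log\big(I(X;Y)+1\big)+4.$$
Apply it to $(W_{(j)}^t,V_j)$ for each value of $a$, independently for each $j$. This expresses $V_j$ as a function of $(a,W_{(j)}^t,Q_j)$, with
$$H(V_j|a,Q_j)\le\epsilon tcs+o(t). \tag{8}$$
Next, draw $M_j^t$ from its conditional law given $(a,W_{(j)}^t,V_j)$, using further independent finite-valued randomness. Let $Q$ comprise $a$, all $Q_j$, and this randomness.

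In the original code, the pairs $(V_j,M_j^t)$ are conditionally independent given $(a,W^t)$, and the law of the $j$-th pair depends only on $(a,W_{(j)}^t)$. The construction therefore preserves the joint law of $a$, the messages and the hashes. Now $Q$ is independent of $W^t$, and $\xi_j^t$ is a function of $(Q,W_{(j)}^t)$. We have obtained a noiseless code for the "fast" messages alone, with
$$I(W_m^t;\eta^t_{\mathcal R_m}|Q)\ge I(W_m^t;\eta^t_{\mathcal R_m})\ge tcF_m.$$

*Output entropies.* Put $U_k=\langle a,\eta_k^t\rangle=\sum_jh_{kj}V_j$. Since $h_{kk}\ne0$, conditional independence and (7) give
$$H(U_k|a)\ge H(V_k|a,W^t)\ge tcs-o(t).$$
Together with (8), this yields
$$\begin{aligned}H(\eta_k^t|Q)&\le H(\eta_k^t|a,U_k)+H(U_k|Q)\\&\le H(\eta_k^t)-H(U_k|a)+\sum_jH(V_j|a,Q_j)\\&\le tc\,(1-s+K\epsilon s)+o(t).\end{aligned}$$
Apply Lemma 2(a), and let $t\to\infty$ and then $\epsilon\to0$. This proves (1). ∎

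## VI. Proof of Theorem 2

(a) Average a tuple of $\mathcal D_{\rm Tx}$ or $\mathcal D_{\rm Rx}$ over all symmetries. By invariance and convexity, the average stays in the region. It has the same $\mathsf S^{(F)}$, and each of its "slow" MGs equals $\mathsf S^{(S)}$. So (1) gives (2). This converse does not use nonsingularity. Scheduling gives the direct part.

(b) Let the filter be supported in $[-w,w]^\nu$, and write $\sigma_L$ for the value of $\sigma$ on the box. Revealing the other users' messages shows that any subset of users obeys the "fast" MG bounds of its own subnetwork. Tiling a large box by small ones thus gives $\limsup_{L'}\sigma_{L'}\le\sigma_L$ for every $L$. Hence $\sigma_L$ converges.

Embed the box in a torus of side $L+2w$, and silence the added users. Let $\theta=(L/(L+2w))^\nu$. The torus is homogeneous, and its largest per-user "fast" MG is at most $\theta\sigma_L+1-\theta$. The converse of part (a) gives
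$$\theta\,\mathsf S^{(F)}\le(\theta\sigma_L+1-\theta)(1-\theta\,\mathsf S^{(S)}),$$
and $\theta\to1$.

For the direct part, let $u$ be the lexicographically smallest index with $\alpha_u\ne0$. For $j\in\{w+1,\dots,L-w\}^\nu$, the columns $j$ and rows $j+u$ form a nonsingular triangular submatrix. Zero-forcing at either side therefore achieves $\mathsf S^{(S)}=(1-2w/L)^\nu$. Time-share this scheme with $(\sigma_L,0)$. ∎

## VII. Proof of Theorem 3

### A. Entropies of Sums

For independent finite-valued random vectors, put
$$\iota(A|B)=H(A+B)-H(B).$$
The arguments of $\iota$ are always replaced by independent versions. Multiplying both by the same nonzero scalar does not change $\iota$. Submodularity of the entropy of sums [19] and Ruzsa's triangle inequality [20] give
$$\iota(A|B+B')\le\iota(A|B)\le\iota(A+A'|B)\le\iota(A|B)+\iota(A'|B), \tag{9}$$
$$\iota(\pm A|B)\le\iota(A|B')+\iota(B'|B), \tag{10}$$
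$$\sum_i\iota\Big(A_i\Big|\sum_{j\ne i}A_j\Big)\le\sum_i\iota\Big(A_i\Big|\sum_{j>i}A_j\Big)=H\Big(\sum_jA_j\Big). \tag{11}$$
The next lemma combines these with a dilation estimate of the type used in [12], [13].

**Lemma 3.** For every rational $\lambda\ne0$ and every $\epsilon>0$, there is a constant $C$ such that, in every dimension,
$$\iota(\lambda A|B)\le\epsilon H(B)+C\,\iota(A|B).$$

*Proof:* Write $\lambda=\pm a/b$ with positive integers $a,b$, and put $\delta=\iota(A|B)$. Let $U_i$ be a sum of $2^i$ independent copies of $A$. By (9), $\iota(U_i|B)\le2^i\delta$. Hence
$$\sum_{i=0}^{L-1}\iota(U_i|U_i)\le H(U_L)\le H(B)+2^L\delta.$$
Let $U$ be the $U_i$ with the smallest summand, and put $\phi(x)=\iota(xU|U)$. Then $\phi(1/x)=\phi(x)$. By (10), $\phi(\pm xy)\le\phi(x)+\phi(y)$, so $\phi(-1)\le2\phi(1)$.

Let $U',U''$ be independent copies of $U$. The vector $U+(x+1)U'$ is a function of $(U,U')$, and also of $(U+xU'+U'',\,U'-U'')$. These two pairs jointly determine $(U,U',U'')$. Submodularity gives
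$$H\big(U+(x+1)U'\big)+H(U)\le H(U+xU'+U'')+H(U'-U'').$$
So $\phi(x+1)\le\phi(x)+3\phi(1)$, and thus $\phi(\lambda)\le3(a+b)\phi(1)$. By (9) and (10),
$$\iota(\lambda A|B)\le\phi(\lambda)+\iota(U|B)\le\frac{3(a+b)}L\big(H(B)+2^L\delta\big)+2^L\delta.$$
Choose $L\ge3(a+b)/\epsilon$. ∎

In all remaining converses we use the codes of Lemma 2(b) and divide entropies by $c$. We write $o(1)$ for terms that vanish with the $\epsilon$ of that lemma.

With standard "fast" messages and Rx-conferencing, the inputs are independent. Every partial sum of an output then has entropy at most 1. For any partial sum $B$ of the interference at Rx $k$,
$$F_k+S_k\le H(\xi_k)+o(1),\qquad F_k\le\iota(h_{kk}\xi_k|B)+o(1)\le1-H(B)+o(1). \tag{12}$$

### B. Irrational Cross Gain

The converse is the pairwise argument of [1]. For Rx-conferencing, (3) follows from (12). For Tx-conferencing, add the bounds
$$F_j\le H(\xi_j|M)+o(1),\qquad F_k+S_k\le1-H(\eta_k|M,W_k)+o(1)\le1-H(\xi_j|M)+o(1).$$

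For the direct part, put $T_k=F_k+S_k$. The constraints become $0\le F_k\le T_k$ and $F_j+T_k\le1$. Every vertex has coordinates in $\{0,\frac12,1\}$. Otherwise, add a small number of either sign to the coordinates in $(0,\frac12)$ and subtract it from those in $(\frac12,1)$. All tight constraints stay tight, which is impossible at a vertex.

Let $N$ run through the denominators of the convergents of $\alpha$. The numbers $N(x+\alpha y)$, with integers $x$ and $0\le y<N$, are at least $1/2$ apart. Observing one of them in noise of bounded variance leaves $O(1)$ bits of uncertainty about $(x,y)$.

Let $A_k,A_k'$ be independent and uniform on $N\cdot\{0,\dots,\lfloor N/K\rfloor-1\}$, and take $P=\Theta(N^4)$. With an outer code, each such symbol carries MG $1/2$. Assign to user $k$ the signal $0$, $A_k$ or $A_k+\alpha A_k'$, according as $T_k=0$, $\frac12$ or $1$. Its first $2F_k$ symbols carry the "fast" message.

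With Rx-conferencing, each Tx sends its signal. If $F_k=1$, the neighbours of $k$ are silent. If $F_k=\frac12$, each neighbour $j$ sends $A_j$ or nothing, so Rx $k$ resolves $A_k$. The "slow" messages are decoded after applying $\mathsf H^{-1}$ to the outputs.

With Tx-conferencing, each Tx sends the "fast" part of its signal, and the "slow" parts are precoded by $\mathsf H^{-1}$. If $T_k=1$, no neighbour sends a "fast" symbol. If $T_k=\frac12$, each neighbour $j$ contributes $\alpha A_j$ or nothing. In both cases Rx $k$ resolves its signal.

### C. Rational Cross Gain

Silence all users outside the triangle. Let $\xi_1,\xi_2,\xi_3$ be independent Bernoulli($p$) variables, and let $h_2$ denote binary entropy. Guessing $\xi_1=1$ exactly when $\eta_1=1$ fails with probability at most $3p^2$. So, for small $p$,
$$2I(\xi_1;\eta_1)\ge2h_2(p)-2h_2(3p^2)>2h_2(p)-2p(1-p)=H(\xi_2+\xi_3).$$
Since $H(\eta_1)=I(\xi_1;\eta_1)+H(\xi_2+\xi_3)$, Lemma 2(a) on the triangle gives each of its users a "fast" MG $f>1/3$.

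Apply Lemma 2(b) to this tuple on the whole network. Rx $k'$ hears only one user of the triangle, so $H(\eta_{k'})\le c(f+K\epsilon)$. By (4), $\mathcal D_{\rm Tx}$ contains a tuple with
$$F_k=f,\qquad S_{k'}=1-f,\qquad k=1,2,3.$$

Suppose $\mathcal D_{\rm Rx}$ contains it too. Let $\{i,j,k\}=\{1,2,3\}$ and $\lambda=1/\alpha$. By (12),
$$\iota(\xi_i+\xi_j|\xi_{k'})\le1-F_k-S_{k'}+o(1)=o(1).$$
Lemma 3 gives $\iota(\lambda(\xi_i+\xi_j)|\xi_{k'})=o(1)$. By (12) and (10),
$$F_k\le\iota(\lambda\xi_k|\xi_{k'})+o(1)\le\iota(\xi_k|\xi_i+\xi_j)+o(1).$$
Summing over $k$ and using (11) and (9),
$$3f\le H(\xi_1+\xi_2+\xi_3)+o(1)\le H(\lambda\xi_1+\xi_{1'})+\iota\big(\lambda(\xi_2+\xi_3)\big|\xi_{1'}\big)+o(1)\le1+o(1).$$
This contradicts $f>1/3$. ∎

## VIII. Proof of Theorem 4

Fix an integer $r\ge\max\{4,4/\epsilon\}$ and put $q=r^3$. The network has $r$ groups of $r$ users $(g,i)$, and $N\ge r^3$ background users $v=1,\dots,N$. The gains are as follows.

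- Between $(g,i)$ and $(g,j)$, the gain is $q^{i+j-2}\min(i,j)$.
- Between different groups, it is $0$.
- Between a group user and a background user, it is $1$.
- Between background users $u$ and $v$, it is $\min(u,v)$.

A matrix $\mathsf B=(\min(i,j))$ is nonsingular, and $x^{\mathsf T}\mathsf B^{-1}x=\sum_i(x_i-x_{i-1})^2$ with $x_0=0$. Let $\mathsf B$ be the background block and $\mathsf C$ the block of all group users. Then $\mathbf 1^{\mathsf T}\mathsf B^{-1}\mathbf 1=1$ and $\mathbf 1^{\mathsf T}\mathsf C^{-1}\mathbf 1\ge r$. Hence
$$\det\mathsf H=\det\mathsf B\,\det\mathsf C\,(1-\mathbf 1^{\mathsf T}\mathsf C^{-1}\mathbf 1)\ne0.$$

### A. Direct Part

Let the group users send independent uniform elements of $\{0,\dots,r^2-1\}$, and put $c=r\log r^2$. Each group Rx reads all inputs of its group from the base-$q$ digits of its output. Each group user thus has "fast" MG $1/r$, and the total is $r$.

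A background output takes at most $r^4$ values. By (4), Tx-conferencing adds "slow" MG at least $1-2/r$ for each background user. Therefore $\mathsf S^{(F)}=r/K$ and $\mathsf S^{(S)}\ge1-3/r$ are achievable together.

### B. Converse

Consider Rx-conferencing. Fix a group $g$, and put
$$A_j=q^{j-1}\xi_{g,j},\qquad B_i=\sum_{j>i}A_j,\qquad V=\sum_v\xi_v,\qquad\lambda_i=iq^{i-1}.$$
By (12),
$$F_{g,i}\le\iota(A_i|B_i+V/\lambda_i)+o(1),\qquad F_u\le\iota\Big(\xi_u\Big|\sum_{v>u}\xi_v\Big)+o(1).$$
By (9) and (11), each group has total "fast" MG at most 1, and so does the background. Thus $r\le K\sigma\le r+1$, which proves the claim for $\mathcal S_{\rm Tx}$.

For any background user $v$, (9) gives
$$\iota(A_i|B_i+V/\lambda_i)\le\iota(A_i+\xi_v|B_i+V/\lambda_i)\le\iota(A_i|B_i+\xi_v)+\iota(\lambda_i\xi_v|V).$$
Summed over $i$, the first terms on the right telescope to $H(B_0+\xi_v)-H(\xi_v)$. Since $B_0+\xi_v$ is a partial sum of $\eta_{g,1}$, we obtain
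$$\sum_iF_{g,i}+S_v\le1+\sum_i\iota(\lambda_i\xi_v|V)+o(1).$$
Lemma 3 gives $\iota(\lambda_i\xi_v|V)\le r^{-2}+C\iota(\xi_v|V)$, where $C$ depends only on $r$. By (9) and (11), $\sum_v\iota(\xi_v|V)\le1$. Choose $N\ge Cr^2$ and average over $g$ and $v$:
$$\frac1r\sum_{g,i}F_{g,i}+\frac1N\sum_vS_v\le1+\frac2r.$$
The "fast" messages of the background add at most $1/r$ to $\mathsf S^{(F)}/\sigma$. The "slow" messages of the groups add at most $r^2/N\le1/r$ to $\mathsf S^{(S)}$. Hence $\mathsf S^{(F)}/\sigma+\mathsf S^{(S)}\le1+4/r$. ∎

## IX. Proof of Theorem 5

The network has three core users, with noiseless outputs
$$\eta_1=\xi_1,\qquad\eta_2=\xi_2-\xi_1,\qquad\eta_3=\xi_3+\xi_1+\xi_2.$$
Each core user $k$ has four attached users, with
$$\begin{aligned}\eta_{k,1}&=\xi_{k,1}+\xi_k,&\eta_{k,2}&=\xi_{k,2}+\xi_{k,1},\\ \eta_{k,3}&=\sqrt2\,\xi_{k,3}+\xi_{k,2}+\xi_{k,1},\qquad&\eta_{k,4}&=\xi_{k,4}+\xi_{k,3}+\xi_{k,2}.\end{aligned}$$
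The matrix is triangular and nonsingular.

### A. The Largest "Fast" MG

Let $\tau$ be the largest total "fast" MG of the core alone. For independent Bernoulli($p$) inputs $\xi_1,\xi_2$ and small $p$,
$$c:=H(\xi_2-\xi_1)=2h_2(p)-O\big(p^2\log(1/p)\big)>H(\xi_1+\xi_2).$$
Let user 3 send entropy $c-H(\xi_1+\xi_2)$ in a separate coordinate. Lemma 2(a) gives $F_1+F_2=1$ and $F_3>0$. So $\tau>1$.

By (12), every tuple in $\mathcal D_0$ satisfies
$$F_k+F_{k,1}\le1,\quad F_{k,2}+F_{k,4}\le1,\quad F_{k,3}+F_{k,4}\le1,\quad F_{k,1}+F_{k,2}+F_{k,3}\le1.$$
Adding these with weights $1/2$ bounds the total "fast" MG by $6+(F_1+F_2+F_3)/2\le6+\tau/2$.

This bound is attained. Take a code from Lemma 2(b) for an optimal core tuple, repeated so that $c$ is large. Users $(k,1)$ and $(k,4)$ send entropies $c(1-F_k)$ and $c(1-F_k/2)$ in new coordinates of their own. Users $(k,2)$ and $(k,3)$ share a new coordinate, and send uniform elements of $\{1,\dots,\lceil2^{cF_k/2}\rceil\}$. Since $\sqrt2$ is irrational, each attached Rx recovers its message. Every output has entropy at most $c(1+\epsilon)+2$, so Lemma 2(a) applies.

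With two-sided conferencing, the "fast" tuple still lies in $\mathcal D_0$, as taking $Q=M$ shows. So $\mathsf S^{(F)}=\sigma$ forces
$$F_1+F_2+F_3=\tau,\qquad F_k+F_{k,1}=1\quad(k=1,2,3). \tag{13}$$

### B. The Loss in Sum MG

Let $T=15(\mathsf S^{(F)}+\mathsf S^{(S)})$. Write $a=(1,1)$ and $b=(2,1)$. The joint entropy of all outputs is at least $T-o(1)$, and each output has entropy at most 1. Hence
$$I(\eta_3;\eta_a,\eta_b)\le15-T+o(1). \tag{14}$$

Replace $W_1,W_2$ by independent copies, keep all other messages, and mark the resulting signals with primes. For $k\in\{3,a,b\}$,
$$H(\eta_k'|\eta_k)\le H(W_k|\eta_k)+H(\eta_k'|W_k)\le1-F_k+o(1). \tag{15}$$
On the other hand,
$$H(\eta_a',\eta_b'|M,W)=H(\xi_1|M)+H(\xi_2|M)\ge F_1+F_2-o(1).$$
All unprimed outputs are functions of $(M,W)$. So (13) and (15) imply $I(\eta_3;\eta_a',\eta_b'|\eta_a,\eta_b)=o(1)$.

Now put
$$\Delta=\eta_3'-\eta_3=(\eta_a'-\eta_a)+(\eta_b'-\eta_b).$$
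By (14) and the chain rule, $I(\eta_3;\Delta)\le15-T+o(1)$. By (15), $H(\Delta|\eta_3)\le1-F_3+o(1)$. Finally,
$$H(\Delta)\ge H(\Delta|M,\xi_1',\xi_2)=H(\xi_2'-\xi_1|M)=I(W_2;\eta_2|M)+H(\xi_1|M)\ge F_1+F_2-o(1).$$
These three bounds give $15-T\ge F_1+F_2+F_3-1=\tau-1>0$. ∎

## X. Conclusion

With one-sided conferencing, a common "slow" MG $s$ leaves the "fast" traffic at most $1-s$ times its own region. In nonsingular homogeneous networks with unlimited conferencing, scheduling is therefore optimal in per-user MG, and the two kinds of conferencing are dual. The factor 2 found in [1] is the case $\sigma=1/2$ of the general price $1/\sigma$.

The argument does not evaluate $\sigma$, and for limited rounds or prelogs it gives only an outer bound. It remains open whether the duality holds in all homogeneous networks under such limits. It is also open whether the loss in Theorem 5 can occur in a homogeneous network.

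## References

[1] H. Nikbakht, M. Wigger, and S. Shamai, "Mixed delay constraints in Wyner's soft-handoff network," arXiv:1801.05681, 2018.

[2] H. Nikbakht, M. Wigger, and S. Shamai, "Multiplexing gains under mixed-delay constraints on Wyner's soft-handoff model," *Entropy*, 2020.

[3] H. Nikbakht, M. Wigger, and S. Shamai, "Coordinated multi point transmission and reception for mixed-delay traffic," *IEEE Trans. Commun.*, 2021.

[4] H. Nikbakht, M. Wigger, and S. Shamai, "Multiplexing gain region of sectorized cellular networks with mixed delay constraints," arXiv:1902.11231, 2019.

[5] H. Nikbakht, M. Wigger, S. Shamai, J.-M. Gorce, and H. V. Poor, "Interference networks with random user activity and heterogeneous delay constraints," arXiv:2310.04911, 2023.

[6] I-H. Wang and D. Tse, "Interference mitigation through limited transmitter cooperation," arXiv:1004.5421, 2010.

[7] A. Lapidoth, N. Levy, S. Shamai, and M. Wigger, "Cognitive Wyner networks with clustered decoding," arXiv:1203.3659, 2012.

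[8] A. Raja, V. Prabhakaran, and P. Viswanath, "Reciprocity in linear deterministic networks under linear coding," arXiv:0907.1432, 2009.

[9] R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inf. Theory*, 2006.

[10] V. Cadambe and S. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[11] A. Motahari, S. Oveis-Gharan, M. Maddah-Ali, and A. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[12] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, 2009.

[13] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

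[14] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," *IEEE Trans. Inf. Theory*, 2016.

[15] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[16] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[17] C. Bennett, G. Brassard, C. Crépeau, and U. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, 1995.

[18] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[19] M. Madiman, "On the entropy of sums," in *Proc. IEEE Information Theory Workshop*, 2008.

[20] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.
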